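# How Large Can the Backbone Be? Sharp Bounds for Sparse Learning on Random Feature Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backbone method fits a $k$-sparse model on each of $M$ random feature subsets and keeps the union of the supports. We ask how much these supports can vary, and how large their union can be, when nothing is assumed about the data. The first question has an exact answer. If features are sampled independently at rate $\beta$, then for every dataset and every $N\ge k$, some $\binom Nk$ supports account for the solution with probability at least $\mathbb P(\mathrm{Bin}(N,\beta)\ge k)$. An orthogonal design attains this bound, so correlation between features can never make the solutions more diverse. For fixed $k$ and $\beta$, we then show that the worst-case expected backbone size is $(1+o(1))(\log_{1/(1-\beta)}M)^k/k!$, however many features there are. This holds for sparse regression and, with $k=2^D-1$, for optimal classification trees of depth $D$. For CART, the size is only $O(\log^D M)$.

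## 1 Introduction

Exact methods for sparse learning become impractical when the number of features $p$ is very large. The *backbone method* of Bertsimas and Digalakis (2022) addresses this by solving $M$ subproblems, each restricted to a random fraction $\beta$ of the features. The features used by at least one solution form the *backbone set* $\mathcal B$, and an exact method is run on $\mathcal B$ alone.

For this to work, $\mathcal B$ must contain the relevant features, and it must be *small*. Bertsimas and Digalakis prove the first property for independent Gaussian features. For the second, they rely on the bound $|\mathcal B|\le Mk$ and repeat the construction until the set is small enough. They also suggest adding subproblems until $\mathcal B$ stops changing, which presumes that solutions soon repeat.

It is not clear why they should. Under an orthogonal design, deleting a selected feature promotes the next one in a fixed ranking. Under a correlated design, it can replace the entire optimal support, because features may be useful only in combination. We therefore ask: *which data make the subproblem solutions most diverse, and how large can the backbone become?*

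### 1.1 Advances in Feature Subsampling

Training on random feature subsets goes back to Ho (1998). Sutera et al. (2018) study how many such trees are needed to find the relevant features. Chen et al. (2025) compute selection probabilities for randomized forward selection under an orthogonal design. Ma and Sun (2026) give model-free stability guarantees for feature-bagged predictors. We are not aware of earlier work on the worst-case size of the backbone.

### 1.2 Advances in Optimization over Random Subsets

**Decision Lists.** An exact solver returns the best support available to it, so it is a decision list of width $k$ without negations. Improving on Gopalan et al. (2013), Lovett, Wu and Zhang (2020, Lemma 2.7) show that, for $\beta=1/2$, some $(2+\frac1k\log\frac1\varepsilon)^{O(k)}$ rules carry probability $1-\varepsilon$. This is the closest result that we know. It also allows negations, but it leaves the constant in the exponent undetermined. For lists without negations, we find the exact trade-off at every sampling rate. For example, at $\beta=1/2$ and fixed $\varepsilon$, the worst-case number of rules is $4^{k+O(\sqrt k)}$.

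**Covering Random Optima.** Goemans and Vondrák (2006) cover the minimum spanning tree of a random subgraph by a small fixed edge set. They do so by comparing a decreasing event at two sampling rates. That technique can be adapted to give bounds of order $\log^kM$ here, so our contribution is the exact distributional bound and the sharp constant.

**LP-Type Problems.** Clarkson (1993) and Gärtner and Welzl (2001) obtain sharp counts of solutions for linear programs and their generalizations. Their arguments need a locality property: if no single added element changes a solution, then no set of them does. Best subset selection lacks this property.

### 1.3 Representative Families

For any ranking of $k$-sets, some $\binom{k+r}k$ of them contain the best surviving set after *every* deletion of $r$ elements. This follows from the exterior algebra method of Lovász (1977) and Frankl (1982); see Fomin et al. (2016). We use the same family, and bound sharply how often it fails when *more* than $r$ elements are deleted. Our proof differentiates with respect to the coefficients of generic linear forms, a device from the theory of generic initial ideals (Green, 1998; Fløystad, 1999).

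### 1.4 Outline & Contributions

We establish the following:

- Among all solvers that return the best available model in a fixed ranking, top-$k$ screening has the least concentrated output, in the sense of majorization (Theorem 1 and Corollary 1).
- The expected backbone size has a bound that does not involve the data or its dimensions (Theorem 2). Sparse linear regression attains its leading term (Theorem 3).
- For trees of depth $D$, the worst-case exponent of $\log M$ is $2^D-1$ when subproblems are solved optimally, and at most $D$ when they are solved by CART (Theorem 4).

Section 2 gives the general results. Sections 3 and 4 treat regression and trees, and Section 5 concludes. The proofs are in the appendices.

## 2 The Backbone of a Ranked Solver

### 2.1 Model and Assumptions

The data are fixed and arbitrary, and $[p]$ is the set of features left after any initial screening. Let $k\ge1$, $0<\beta<1$ and $q=1-\beta$.

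**Assumption 1.** The solver $\sigma$ is *ranked with sparsity $k$*. That is, there is a list of distinct subsets of $[p]$ of size at most $k$, including $\emptyset$, such that $\sigma(P)$ is the first listed set contained in $P$. We call the listed sets *supports*.

**Assumption 2.** The feature sets $P_1,\dots,P_M$ are independent copies of a random set $P$, drawn in one of two ways:

- **(U)** $P$ is a uniform $d$-subset of $[p]$, where $d\ge\max(k,\beta p)$.
- **(I)** Each feature $j$ belongs to $P$ independently, with probability $\beta_j\ge\beta$.

We call the sampling *standard* if $d=\lceil\beta p\rceil$ in (U), or if all $\beta_j=\beta$ in (I). Standard (U) is the scheme analyzed by Bertsimas and Digalakis. We write
$$\pi_S=\mathbb P(\sigma(P)=S),\qquad \mathcal B=\bigcup_{m=1}^M\sigma(P_m),$$
and let $V_M$ be the number of distinct sets among $\sigma(P_1),\dots,\sigma(P_M)$. Under (U), let $Z_N=|P\cap[N]|$, which is hypergeometric. Under (I), let $Z_N\sim\mathrm{Bin}(N,\beta)$.

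The simplest ranked solver is *screening*, which returns the $k$ smallest indices in $P$, or all of $P$ if $|P|<k$. It returns a $k$-set $S$ with largest element $N$ exactly when $P\cap[N]=S$. There are $\binom{N-1}{k-1}$ such sets. Under (U) and standard (I), respectively, each has probability
$$\rho_N=\binom{p-N}{d-k}\Big/\binom pd\qquad\text{and}\qquad\rho_N=\beta^kq^{N-k}.$$

### 2.2 Main Result: Screening Is the Worst Case

**Theorem 1.** *Let $\sigma$ satisfy Assumption 1 and let $N\ge k$. There is a family $\mathcal R_N$ of at most $\binom Nk$ supports, which does not depend on the sampling scheme, such that*
$$\mathbb P\big(\sigma(P)\in\mathcal R_N\big)\ \ge\ \mathbb P(Z_N\ge k)$$
*under (I), and also under (U) if $N\le p$.*

The proof is in Appendix A. The bound cannot be improved. Since $\rho_N$ is nonincreasing, the $\binom Nk$ most likely outputs of screening are the $k$-subsets of $[N]$, and their total probability is $\mathbb P(Z_N\ge k)$. This holds for all parameters under (U), and for all large $p$ under standard (I).

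The special case $N=k+r$, $d=p-r$ gives probability one and recovers the representative families of Section 1.3. Taking all $N$ together gives a comparison of whole distributions.

**Corollary 1.** *Under Assumptions 1 and 2, the vector $(\pi_S)$ majorizes the vector in which each $\rho_N$ appears $\binom{N-1}{k-1}$ times. Here $k\le N\le p$ under (U), and $k\le N<\infty$ under (I). Hence every continuous concave $\varphi:[0,1]\to[0,\infty)$ with $\varphi(0)=0$ satisfies*
$$\sum_S\varphi(\pi_S)\le\sum_N\binom{N-1}{k-1}\varphi(\rho_N).$$

Screening gives equality under (U), and in the limit $p\to\infty$ under standard (I). Three choices of $\varphi$ are of particular interest:

- $\varphi(x)=1-(1-x)^M$ shows that screening maximizes $\mathbb E V_M$, for every $M$.
- $\varphi(x)=-x\log x$ shows that it maximizes the entropy of the selected support.
- $\varphi(x)=x-x^2$ shows that, under (I), two subproblems return the same support with probability at least $(\beta/(2-\beta))^k$.

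### 2.3 The Size of the Backbone

For $M\ge2$, set
$$t=\left\lceil\frac{\log M}{\log(1/q)}\right\rceil.$$
From here on, constants in $O(\cdot)$ depend only on $k$ and $\beta$.

**Theorem 2.** *Under Assumptions 1 and 2:*

*(a) $\mathbb EV_M\le\binom{k+t}k$, and therefore $\mathbb E|\mathcal B|\le k\binom{k+t}k$.*

*(b) $\mathbb E|\mathcal B|\le t^k/k!+O(t^{k-1})$.*

The proof is in Appendix B. Part (b) says that, to leading order, each distinct support adds at most one feature.

### 2.4 Discussion: Magnitudes, Termination, and Scope

**Magnitudes.** Take $k=3$ and $\beta=1/2$ under (I). For any dataset, some $1{,}140$ supports solve all but a fraction $211/2^{20}$ of the subproblems. A million subproblems produce at most $1{,}771$ distinct supports in expectation. For large $k$, the bounds improve on $Mk$ only when $M$ is exponential in $k$. This reflects the problem itself, since two runs of screening agree with exponentially small probability.

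**Termination.** Suppose we stop once two consecutive subproblems leave $\mathcal B$ unchanged. If this has not happened after $M$ subproblems, then $V_M\ge\lfloor M/2\rfloor$. By Markov's inequality, this has probability at most $\binom{k+t}k/\lfloor M/2\rfloor$, whatever $p$ is.

**Scope.** Later rounds of the hierarchical backbone algorithm only shrink $\mathcal B$, so the bounds on its size persist. If each subproblem chooses among $G$ ranked solvers, for example by validating a hyperparameter, the bounds of Theorem 2 are multiplied by at most $G$. We do not cover resampling the data points in each subproblem, weighted sampling of a fixed number of features, or heuristics that violate Assumption 1.

## 3 The Largest Backbone of Sparse Regression

Given data $(\boldsymbol x_i,y_i)_{i\in[n]}$, a real-valued convex loss $\ell$ and $\gamma>0$, the subproblem on $P$ is
$$\min_{\boldsymbol w}\ \sum_{i=1}^n\ell(y_i,\boldsymbol w^\top\boldsymbol x_i)+\frac1{2\gamma}\|\boldsymbol w\|_2^2\quad\text{s.t.}\quad\|\boldsymbol w\|_0\le k,\quad\operatorname{supp}(\boldsymbol w)\subseteq P.\tag{1}$$

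The objective has a unique minimizer on each set of at most $k$ features. Sort these minimizers by objective value, breaking ties in a fixed way, and list their supports without repeats. The first support contained in $P$ is that of a solution of (1). Thus the exact solver is ranked.

**Theorem 3.** *Fix $k$, $\beta$ and $\gamma$, and solve (1) exactly with the squared loss. Under either standard sampling scheme,*
$$\sup\ \mathbb E|\mathcal B|=\frac{t^k}{k!}+O(t^{k-1}),$$
*where the supremum is over datasets of all dimensions.*

The proof is in Appendix C. If the columns $\boldsymbol X_j$ are orthonormal and the values $|\boldsymbol X_j^\top\boldsymbol y|$ are positive and strictly decreasing, then (1) with the squared loss is screening. By Corollary 1, this design maximizes the expected number of distinct *supports*. It does not maximize the number of *features*, because its supports overlap heavily. The design behind Theorem 3 has essentially the same support probabilities, but gives each support a feature of its own.

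## 4 The Largest Backbone of Decision Trees

We consider classification trees of depth at most $D$ with univariate splits, and set $k=2^D-1$.

**Optimal Trees.** This solver minimizes the misclassification error, with fixed tie-breaking. Sorting the trees by error and listing the features they use shows that it is ranked with sparsity $k$. The same is true with a complexity penalty or a minimum leaf size.

**CART.** Given the splits above a node, CART (Breiman et al., 1984) ranks the admissible splits by impurity, with fixed tie-breaking. It takes the first one whose feature lies in $P$, and stops if there is none. Any pruning may follow.

**Theorem 4.** *Under either standard sampling scheme:*

*(a) For optimal trees, the supremum of $\mathbb E|\mathcal B|$ over all datasets, with any number of classes, is $t^k/k!+O(t^{k-1})$.*

*(b) For CART, every dataset satisfies $\mathbb E|\mathcal B|\le\sum_{i=1}^D2^{i-1}\binom{i+t}i=O(t^D)$.*

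The proof is in Appendix C. At depth three, the exponents are $7$ and at most $3$. Bertsimas and Digalakis use CART in the subproblems because it scales well and, in their experiments, loses little accuracy. Theorem 4 adds a third reason: its worst-case backbone grows much more slowly.

## 5 Concluding Remarks

For solvers that follow a fixed ranking, feature subsampling produces no more diversity than it does for top-$k$ screening. This leads to the leading term of the worst-case backbone size for sparse regression and for optimal trees.

Two questions remain open. Our lower bound for trees uses many classes, and we do not know whether two suffice. We also do not know whether Theorem 1 at $\beta=1/2$ extends to decision lists with negations.

## A Proof of Theorem 1

We first select $\mathcal R_N$ as a greedy basis of an exterior power. We then assign linearly independent vectors to the feature sets on which it fails, and show that these vectors lie in a small subspace. Finally, we pass from (U) to (I).

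### A.1 The Family $\mathcal R_N$

If $p<N$, which matters only under (I), add unused features sampled at rate $\beta$. So assume $k\le N\le p$.

Order the $k$-subsets $T$ of $[p]$ by the position of $\sigma(T)$ in the list, breaking ties arbitrarily. For $|P|\ge k$, let $\tau(P)$ be the first $k$-subset of $P$. No $T\subseteq P$ has $\sigma(T)$ earlier than $\sigma(P)$, and any $T$ with $\sigma(P)\subseteq T\subseteq P$ has $\sigma(T)=\sigma(P)$. Hence
$$\sigma(P)=\sigma(\tau(P)).\tag{2}$$

Take vectors $v_1,\dots,v_p\in\mathbb R^N$ whose coordinates are algebraically independent over $\mathbb Q$. We call such vectors *generic*. Put $v_T=\bigwedge_{j\in T}v_j$.

Call $T$ *redundant* if $v_T$ lies in the span of the $v_{T'}$ with $T'$ earlier than $T$, and *essential* otherwise. This is decided by the vanishing of polynomials over $\mathbb Q$, so it does not depend on the choice of generic vectors. The essential sets index a basis of $\bigwedge^k\mathbb R^N$, so there are $\binom Nk$ of them. Define
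$$\mathcal R_N=\{\sigma(T):T\text{ is essential}\}.$$

### A.2 Proof

**Notation.** Multiply every $v_j$ by the inverse of the matrix $(v_1,\dots,v_N)$. This preserves linear dependencies among the $v_T$ and gives
$$v_a=e_a\quad(a\le N),\qquad v_c=\sum_{a\le N}\xi_{ca}e_a\quad(N<c\le p).$$
The $\xi_{ca}$ are algebraically independent, because together with the $N^2$ entries of that matrix they generate a field of transcendence degree $Np$. Linear dependence is unaffected by field extension, so we may work over $\mathbb F=\mathbb Q(\xi)$.

Let $E$ be the exterior algebra of $\mathbb F^p$, with standard basis $(e_Q)_{Q\subseteq[p]}$. We write its product by juxtaposition. For $N<c\le p$, put
$$\eta_c=e_c-\sum_{a\le N}\xi_{ca}e_a.$$
The monomials $\eta_Ce_A$, with $C\subseteq[p]\setminus[N]$ and $A\subseteq[N]$, form a second basis of $E$. Let $J_s$ be the span of those with $|C|\ge s$. Each $J_s$ is a graded ideal, and $\eta_cJ_s\subseteq J_{s+1}$. Moreover, $J_1$ is the kernel of the algebra homomorphism $e_j\mapsto v_j$.

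**The Lifting Step.** The following lemma is the core of the argument.

**Lemma 1.** *Let $I$ be an ideal of $E$ spanned by some of the $e_Q$. Let $f\in E$ have coefficients in $\mathbb Q$ in the standard basis, and let $s\ge1$. If $f\in I+J_s$, then $e_jf\in I+J_{s+1}$ for every $j\in[p]$.*

*Proof.* Let $\partial_{ca}$ differentiate the standard coefficients of an element of $E$ with respect to $\xi_{ca}$. It obeys the product rule, sends $\eta_c$ to $-e_a$, and annihilates every other $\eta_{c'}$ and every $e_j$. Fix $a\le N$ and define the additive map
$$\Delta g=\sum_{c>N}\eta_c\,\partial_{ca}g.$$
Then $\Delta f=0$ and $\Delta I\subseteq I$.

For $c\in C$, the product $\eta_c\,\partial_{ca}(\eta_Ce_A)$ has $\eta_c$ in front and $-e_a$ in the original position of $\eta_c$. Exchanging these two factors changes the sign, so the product equals $e_a\eta_Ce_A$. Thus, for $\phi\in\mathbb F$,
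$$\Delta(\phi\,\eta_Ce_A)=|C|\,\phi\,e_a\eta_Ce_A+\sum_{c>N}(\partial_{ca}\phi)\,\eta_c\eta_Ce_A.$$
The last sum lies in $J_{|C|+1}$. It follows that
$$\Delta g\equiv s\,e_ag\pmod{J_{s+1}}\qquad\text{for all }g\in J_s,\tag{3}$$
since monomials with $|C|>s$ contribute elements of $J_{s+1}$ to both sides.

Write $f=h+g$ with $h\in I$ and $g\in J_s$. Then $\Delta g=-\Delta h\in I$. As $s\ne0$ in $\mathbb F$, equation (3) gives $e_ag\in I+J_{s+1}$, and so $e_af\in I+J_{s+1}$. Also $\eta_cf\in I+J_{s+1}$ for every $c>N$. Each $e_j$ is an $\mathbb F$-linear combination of the $e_a$ and the $\eta_c$, which proves the lemma. ∎

**Analysis of Scheme (U).** Fix $d$ with $k\le d\le p$. Call a $d$-set $P$ *bad* if $T=\tau(P)$ is redundant. For such a $P$, let $I_T$ be the ideal spanned by the $e_Q$ for which $Q$ contains a $k$-set earlier than $T$.

Redundancy gives $e_T\in I_T+J_1$. Applying Lemma 1 once for each element of $P\setminus T$ gives
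$$e_P\in I_T+J_{d-k+1}.$$
Both ideals are graded. So the degree-$d$ part of $J_{d-k+1}$ contains an element
$$g_P=e_P+\big(\text{a combination of }e_Q\text{ with }|Q|=d\text{ and }\tau(Q)\text{ strictly earlier than }\tau(P)\big).$$

These elements are linearly independent. Indeed, in a nontrivial relation, choose $P$ with a nonzero coefficient and with $\tau(P)$ as late as possible. Then $e_P$ occurs in no other term of the relation, a contradiction.

The degree-$d$ part of $J_{d-k+1}$ is spanned by the $\eta_Ce_A$ with $|A|+|C|=d$ and $|A|<k$. Therefore
$$\#\{\text{bad }d\text{-sets}\}\le\sum_{i<k}\binom Ni\binom{p-N}{d-i}=\#\{P:|P|=d,\ |P\cap[N]|<k\}.\tag{4}$$
With (2), this proves the theorem under (U). Note that (4) holds for every ordering of the $k$-sets.

**Analysis of Scheme (I).** By (2), it suffices to show that
$$\mathbb P\big(|P|\ge k\text{ and }\tau(P)\text{ is essential}\big)\ge\mathbb P(\mathrm{Bin}(N,\beta)\ge k).\tag{5}$$
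If all $\beta_j=\beta$, this follows from (4) by conditioning on $|P|$. In general, the left side is affine in each $\beta_j$, so we may assume that every $\beta_j\in\{\beta,1\}$.

Replace each feature with $\beta_j=1$ by $L$ *clones*, and every other feature by one clone. A *copy* of a $k$-set consists of one clone of each of its elements. Order the $k$-sets of clones by placing the copies first, in the order of their originals, and all other sets last. Assign generic vectors to the clones.

Any copy extends to a choice of one clone for each of the $p$ features, and the $p$ chosen vectors are generic. Hence every copy of a redundant set is redundant. The copies also span $\bigwedge^k\mathbb R^N$, so every non-copy is redundant.

Now sample the clones independently at rate $\beta$, and let $P$ be the set of features with a sampled clone. If the first $k$-set in the sample is essential, then it is a copy of $\tau(P)$, and $\tau(P)$ is essential. The equal-rate case of (5), applied to the clones, thus gives (5) with each $\beta_j=1$ replaced by $1-q^L$. Letting $L\to\infty$ completes the proof. ∎

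## B Proofs of Corollary 1 and Theorem 2

### B.1 Majorization

Let $F(m)$ be the sum of the $m$ largest $\pi_S$, padded with zeros. Define $F^*(m)$ in the same way for the reference vector. Theorem 1 gives $F\ge F^*$ at each $m=\binom Nk$, and both vanish at $0$. Between consecutive such points, $F^*$ is linear and $F$ is concave. So $F\ge F^*$ everywhere.

The inequality for $\varphi$ is then Karamata's inequality. Under (I), apply it after truncating both sorted vectors to total mass $1-\varepsilon$, and let $\varepsilon\to0$. ∎

### B.2 Counting Supports

**Lemma 2.** *Under Assumptions 1 and 2, let $0<\theta<1$ and $s=\lceil\log\theta/\log q\rceil$. Then*
$$\sum_S\min(1,\pi_S/\theta)\le\binom{k+s}k.$$

*Proof.* Put $N=k+s-1$. Under (U) with $N>p$, equation (2) shows that at most $\binom pk$ supports occur, which suffices.

Otherwise, $Z_N<k$ requires some $s$ of $N$ given features to be absent. In either scheme, a union bound gives
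$$\mathbb P(Z_N<k)\le\binom Nsq^s\le\binom N{k-1}\theta.$$
Bound each term in $\mathcal R_N$ by $1$, and each other term by $\pi_S/\theta$. By Theorem 1, the sum is at most $\binom Nk+\binom N{k-1}=\binom{k+s}k$. ∎

Since $\mathbb EV_M\le\sum_S\min(1,M\pi_S)$, the choice $\theta=1/M$ proves Theorem 2(a).

### B.3 Counting Features

For $k=1$, part (b) follows from (a). Let $k\ge2$ and $\theta=M^{-2}$.

**Rare Supports.** By Lemma 2, the supports with $\pi_S<\theta$ have total probability at most $\theta\binom{k+2t}k$. They contribute at most $kM\theta\binom{k+2t}k=O(1)$ to $\mathbb E|\mathcal B|$.

**Rich Supports.** List the distinct returned supports with $\pi_S\ge\theta$ in any order. A feature is *new* in the first of them that contains it. Call a support *rich* if it has at least two new features. The union of the listed supports has size at most $V_M+(k-1)R$, where $R$ is the number of rich supports. By (a), it suffices to show that $R=O(t^{k-1})$ for every outcome of the sampling.

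A rich support has at most $k-2$ features that are not new in it. We can therefore color the rich supports in order with $k-1$ colors, so that each differs in color from every rich support in which one of those features is new. In a color class $\mathcal G$, every member then has two *private* features, which belong to no other member. It remains to bound the size of any fixed family $\mathcal G$ with this property whose members all satisfy $\pi_S\ge\theta$.

**Merging Private Features.** Let $\sigma_{\mathcal G}$ be the ranked solver whose list is $\mathcal G$, in the order inherited from $\sigma$, followed by $\emptyset$. For $S\in\mathcal G$, let $\mathcal A_S$ consist of the sets $Q$ for which $Q\cup S$ contains no earlier member of $\mathcal G$. This family is closed under subsets, and membership depends only on $Q\setminus S$. Also $\mathbb P(P\in\mathcal A_S)\ge\pi_S\ge\theta$.

Let $P'$ contain each feature independently with probability $\beta/2$. We claim that $\mathbb P(P'\in\mathcal A_S)\ge\theta/2$. Under (I), this follows by coupling $P'\subseteq P$. Under (U), Markov's inequality gives $|P'|\le d$ with probability at least $1/2$, and the same coupling exists conditionally on any such size. Hence
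$$\mathbb P(\sigma_{\mathcal G}(P')=S)\ge\theta':=(\beta/2)^k\,\theta/2\qquad\text{for all }S\in\mathcal G.$$

Merge the two private features of each member into one feature, which is present when both are. Then $\sigma_{\mathcal G}$ becomes a ranked solver with sparsity $k-1$, and $P'$ follows scheme (I) with rate $\beta^2/4$. Lemma 2 gives
$$|\mathcal G|\le\binom{k-1+s'}{k-1},\qquad s'=\left\lceil\frac{\log\theta'}{\log(1-\beta^2/4)}\right\rceil=O(t).$$
Summing over the colors gives $R=O(t^{k-1})$. ∎

## C Proofs of Theorems 3 and 4

The upper bounds in Theorems 3 and 4(a) follow from Theorem 2(b). For the lower bounds, we describe one solver with a large backbone and realize it in both models.

### C.1 Chain Solvers

Take one feature for each word of length $1,\dots,k$ over the alphabet $[t]$, together with any number of dummy features. The *chain* of a word $u$ of length $k$ is the set of its $k$ nonempty prefixes. A *chain solver* returns the lexicographically first chain contained in $P$, whenever there is one.

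**Lemma 3.** *A chain solver has $\mathbb E|\mathcal B|\ge t^k/k!-O(t^{k-1})$ under standard (I). The same holds under standard (U) with sufficiently many dummy features.*

*Proof.* The chain of $u$ is returned if its $k$ features are present and all words $(u_1,\dots,u_{i-1},a)$ with $i\le k$ and $a<u_i$ are absent. There are $r=\sum_i(u_i-1)$ such words. Under (I), this event has probability $\beta^kq^r$, and it places the feature $u$ in $\mathcal B$.

For each $r<t$, there are $\binom{k+r-1}{k-1}$ words $u$ with this value of $r$. Since $Mq^{t-1}>1$,
$$\mathbb E|\mathcal B|\ge\sum_{r=0}^{t-1}\binom{k+r-1}{k-1}\Big(1-e^{-M\beta^kq^r}\Big)\ge\binom{k+t-1}k-\binom{k+t-2}{k-1}\sum_{s\ge0}e^{-\beta^kq^{-s}}.$$
The series converges, which proves the claim under (I). Under (U), the probabilities of these finitely many events tend to $\beta^kq^r$ as the number of dummy features grows. ∎

### C.2 Sparse Regression

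Index the data points by the words of length $0,\dots,k$, and let $\boldsymbol\delta_u$ be the corresponding unit vectors. Write $o$ for the empty word, and $u^-$ for $u$ with its last letter removed.

Set $a_u=1$ for words shorter than $k$. For words of length $k$, choose values $a_u>1$ that strictly decrease in lexicographic order. Define the response and the columns by
$$\boldsymbol y=\boldsymbol\delta_o,\qquad\boldsymbol X_u=\frac{\boldsymbol\delta_{u^-}}{a_{u^-}}-\frac{\boldsymbol\delta_u}{a_u}.$$
Dummy features are zero columns, which never affect the objective.

Given a set $S$ of nonempty words, form the forest with edges $\{u^-,u\}$ for $u\in S$. A vector $\boldsymbol r$ is orthogonal to the columns in $S$ exactly when $r_u/a_u$ is constant on each component. The restrictions of $(a_u)$ to the components are therefore an orthogonal basis of the orthogonal complement. Projecting $\boldsymbol y$ onto it shows that the residual sum of squares is
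$$\Big(1+\sum_{u\in S^\circ}a_u^2\Big)^{-1},$$
where $S^\circ$ consists of the words in $S$ all of whose nonempty prefixes lie in $S$.

For the chain of $u$, the sum equals $k-1+a_u^2>k$. For any other $S$ with $|S|\le k$, the set $S^\circ$ has no word of length $k$, so the sum is at most $k$. Thus the chains are strictly better than all other supports, and they are strictly ranked in lexicographic order.

Multiplying $\boldsymbol X$ by $c$ is equivalent to multiplying $\gamma$ by $c^2$. As $c\to\infty$, the ridge optimum on each $S$ tends to its least squares value. So these finitely many strict inequalities also hold for (1) when $c$ is large. The exact solver is then a chain solver, and Lemma 3 proves Theorem 3. ∎

### C.3 Optimal Trees

**The Data.** All features are binary. Number the branch nodes of the full tree of depth $D$ by $1,\dots,k$, giving the root the number $k$. For a word $u$ of length $k$, let $\mathsf T_u$ test the feature $(u_1,\dots,u_i)$ at node $i$. Its root feature $u$ occurs in no other $\mathsf T_{u'}$.

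For each leaf $l$ of $\mathsf T_u$, create a class $(u,l)$ with two *base points*. Both take the values that lead to $l$ on the $D$ features of its path. All other features, including the dummies, are $0$ in one point and $1$ in the other.

Repeat both points $m_u$ times. Choose the integers $m_u$ to decrease strictly in lexicographic order and to satisfy
$$(2^{D+1}-1)\max_um_u<2^{D+1}\min_um_u.\tag{6}$$

A leaf predicts one class, so it classifies at most two base points correctly. Call a tree *saturated* if it classifies $2^{D+1}$ base points correctly. Each $\mathsf T_u$, with leaf labels $(u,l)$, is saturated. By (6), it is better than every unsaturated tree.

**Analysis of Saturated Trees.** Let $\mathsf T$ be saturated. It has $2^D$ leaves with distinct classes, and each leaf contains both base points of its class. No leaf is empty, so every split separates $0$ from $1$, and no feature repeats on a path.

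The two base points of $(u,l)$ differ on every feature outside the path to $l$ in $\mathsf T_u$. Hence a leaf of $\mathsf T$ with class $(u,l)$ is reached by testing exactly the $D$ features of that path. In particular, some node $\nu$ of $\mathsf T$ tests a word $u$ of length $k$.

Choose one leaf below each child of $\nu$. Both paths test $u$, with opposite outcomes. Their classes are therefore $(u,l_0)$ and $(u,l_1)$, where $l_0$ and $l_1$ lie on opposite sides of the root of $\mathsf T_u$. The two paths share no feature other than $u$, so $\nu$ has no ancestor.

Thus $\nu$ is the root, and the leaves of $\mathsf T$ carry all $2^D$ classes of $u$. It follows that $\mathsf T$ uses exactly the chain of $u$ and classifies $2^{D+1}m_u$ data points correctly. The optimal tree solver is therefore a chain solver, and Lemma 3 proves Theorem 4(a). ∎

### C.4 CART

Fix a node position at level $i$, where the root has level $1$. Consider all sequences of admissible splits along the path to this position, including the split at the position itself. A sequence may also end early with a symbol "stop".

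Order these sequences lexicographically by CART's rankings, with "stop" ranked last at each step. Before pruning, CART produces the first sequence whose features all lie in $P$. The feature set of this sequence is therefore the output of a ranked solver with sparsity $i$.

That feature set determines the sequence, because only the first sequence with a given feature set can be produced. By Theorem 2(a), the expected number of distinct features tested at this position is at most $\binom{i+t}i$. Level $i$ has $2^{i-1}$ positions, and pruning only removes features. Summing over $i$ proves Theorem 4(b). ∎
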